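# PeelBoost: Oracle Pointwise Coverage with Exact Validity for Gradient-Boosted Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The leaf prefixes of a boosted ensemble form a hierarchy of cells on which prediction intervals can be calibrated locally. The main theorem for LoBoost (Santos et al., 2026) bounds the pointwise coverage error at one resolution, which must be chosen without the calibration responses. We introduce PeelBoost, a calibration rule that obeys a bound of the same form at the best resolution for each point, simultaneously for all points. It needs no holdout sample and no refitting at test time. Although it adapts to the responses, its realized coverage has exactly the Beta law of split conformal prediction. It also covers every well-populated prefix cell at nearly the nominal level without any homogeneity assumption. The oracle bound has leading constant one and measures local sample size by an *inner count*, which discounts points lying in thin slices of a cell. We prove that no marginally valid rule can use the full count instead, and that the stochastic term is optimal, including its logarithm.

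## 1 Introduction

A boosted tree ensemble produces more than a prediction. Inputs that visit the same leaves in the first $k$ trees form a cell, and these cells become finer as $k$ grows. Santos et al. (2026) use this structure for conformal calibration. Their method, LoBoost, refines and merges cells according to the calibration covariates, and then computes one residual quantile in each cell.

Their main result bounds the coverage error at a point by the heterogeneity of its cell plus a sampling error. It leaves two problems open. First, the best cell depends on the conditional law of the scores, which a rule based on covariates cannot see. Second, as those authors note, selecting cells with the calibration sample forfeits the exact conformal argument. Using the responses for selection would address the first problem and appear to aggravate the second.

We address both with one procedure. Every cell keeps an interval of candidate cutoffs. These intervals shrink from above and below, and calibration scores are revealed only when an endpoint reaches them. Cells move together until the revealed scores give evidence that they should separate.

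**Contributions.**

- **An oracle inequality over all resolutions.** At every point, the coverage error is at most the minimum, over the cells containing that point, of the heterogeneity plus a term of order $\sqrt{\alpha\log(n/\delta)/m}+\log(n/\delta)/m$. Here $m$ is the inner count (Theorem 2).
- **Exact validity despite adaptation.** The same rule has the exact coverage law of split conformal prediction and distribution-free accuracy on all cells (Theorem 1).
- **Lower bounds.** The square-root term cannot be reduced, and full counts are incompatible with marginal validity (Theorem 3).

### 1.1 Relation to Other Work

**Pointwise guarantees for local conformal prediction.** Nontrivial distribution-free pointwise coverage is impossible (Vovk, 2012; Barber et al., 2021). Conrad et al. (2026) and Min et al. (2026) bound the pointwise error of randomly localized conformal prediction under smoothness. Their bounds concern a given bandwidth, whose best value depends on the smoothness. Moayedikia (2026) selects a pool of calibration scores and proves an oracle inequality for over-coverage. Under-coverage there is controlled by a dominance assumption or by the discrepancy of the selected pool. Kim et al. (2024) fit a stable tree to the calibration scores and lose about $2/m$ in guaranteed coverage, where $m$ is the minimum leaf size. We know of no earlier rule that combines a two-sided pointwise oracle inequality with exact validity.

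**Coverage over many groups.** Quantile regression gives coverage over linear classes of groups (Gibbs et al., 2025), with calibration-conditional error governed by the dimension of the class (Duchi, 2025; see Areces et al., 2024, for lower bounds). Logarithmic dependence on the number of groups is known for online methods (Bastani et al., 2022). The interest of Theorem 1(b) is that it holds for the same rule as Theorem 2.

**Sequential blocks and adaptive smoothing.** The Beta law comes from the statistically equivalent blocks of Tukey (1947), in the sequential form of Fraser (1951) and Kemperman (1956). Li et al. (2026) use a related sequential exclusion principle. Pointwise adaptation over nested neighborhoods goes back to Lepski (1990). The balance conditions in Proposition 2 are integer analogues of the optimality conditions for total variation regularization. Our level-set argument follows the approach used for those estimators (Davies and Kovac, 2001; Ghoshal and Chatterjee, 2026). The new ingredient is a rule that reaches these conditions while cutting off only one block at a time.

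## 2 Background

We condition throughout on the training data, so the fitted ensemble $g_T$ is fixed. The $n$ calibration pairs $(X_i,Y_i)$ and the test pair $(X,Y)$ are i.i.d., and $\alpha\in(0,1/2]$. The scores are $S_i=|Y_i-g_T(X_i)|$. We assume that $F_z$, the conditional score CDF at $z$, is continuous for every $z$.

### 2.1 Conformal Prediction

A *cutoff rule* is a possibly randomized map from the calibration sample to a function $\widehat q:\mathcal X\to[0,\infty]$. It reports $\widehat C(x)=\{y:|y-g_T(x)|\le\widehat q(x)\}$. With $\widehat q$ held fixed, the realized coverages at a point and on a set are

$$
\operatorname{Cov}(x)=F_x(\widehat q(x)),\qquad
\operatorname{Cov}(A)=\mathbb E[\operatorname{Cov}(X)\mid X\in A,\ \widehat q\,].
$$

Put $r=\lfloor\alpha(n+1)\rfloor$. Split conformal prediction uses the $r$-th largest score as a constant cutoff. Its realized coverage has the law $\mathrm{Beta}(n+1-r,r)$. We read $\mathrm{Beta}(j,0)$ and $\mathrm{Beta}(0,j)$ as point masses at one and zero.

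### 2.2 Gradient Boosting and LoBoost

Let $\mathcal R_k(x)$ be the set of inputs that share the leaves of $x$ in trees $1,\dots,k$, with $\mathcal R_0(x)=\mathcal X$. For a set $A$, write

$$
M_A=\#\{i:X_i\in A\},\qquad p_A=\mathbb P(X\in A),\qquad
\Omega_A(x)=\sup_{z\in A\cap\mathcal S_X}\|F_z-F_x\|_\infty ,
$$

where $\mathcal S_X$ is the support of $X$.

Suppose a partition is chosen from the calibration covariates, and the cell $A\ni x$ is calibrated by its own conformal quantile. Theorem 3 of Santos et al. (2026) states that, given the covariates, with probability at least $1-\delta$,

$$
|\operatorname{Cov}(x)-(1-\alpha)|\le\Omega_A(x)+\sqrt{\frac{\log(2/\delta)}{2M_A}}+\frac2{M_A}. \tag{1}
$$

## 3 Our Method: PeelBoost

### 3.1 Boosting-Induced Partitions

A *hierarchy* $\mathcal T$ is a finite family of sets, called cells, with three properties: it contains $\mathcal X$, any two cells are nested or disjoint, and the minimal cells partition $\mathcal X$. We call the minimal cells *terminal* and write $B^\uparrow$ for the parent of $B\ne\mathcal X$. The distinct sets $\mathcal R_k(x)$ form a hierarchy, which is our default.

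For $x\in A\in\mathcal T$, define the **inner count**

$$
m_A(x)=M_A-\max\{M_H:\ H\in\mathcal T,\ H\subset A,\ x\notin H\},
$$

with $\max\emptyset=0$. It is small only when nearly all the data in $A$ belong to one subcell that misses $x$.

**Proposition 1 (Inner counts).** *If $A$ is terminal, then $m_A(x)=M_A$. If no child of $A$ holds more than $(1-\eta)M_A$ points, then $m_A(x)\ge\eta M_A$ for all $x\in A$. In every cell, and for every $j<M_A/2$, at most $j$ calibration points have $m_A(X_i)\le j$.*

### 3.2 Local Conformal Prediction by Peeling

Fix an integer $\kappa\ge1$ and set

$$
\lambda(m)=\sqrt{\kappa^2+2\alpha\kappa m},\qquad
\gamma_j=\lambda(j)-\lambda(j-1),\qquad
\varepsilon(m)=\frac{\lambda(m)}m\le\sqrt{\frac{2\alpha\kappa}m}+\frac\kappa m,
$$

with $\varepsilon(0)=\infty$. Independently of the data, draw uniform marks $V_1,\dots,V_n$ on $[0,1]$, conditioned on exactly $r$ of them being at most $\alpha$.

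Each cell $B$ carries a floor $a_B$ and a ceiling $b_B$. It is *open* while $a_B<b_B$. It also records its number $n_B$ of revealed points, its number $N_B$ of excluded points, and two quotas $Q_B^\pm$. It is *unbalanced* if $N_B\notin[Q_B^-,Q_B^+]$.

> **Algorithm 1 (PeelBoost).** Start with $[a_B,b_B]=[0,\infty]$, $n_B=N_B=0$ and $Q_B^\pm=\pm\kappa$ for all $B$, and with $R=0$. While $\mathcal X$ is open, perform the following *sweep*.
>
> 1. Let $v$ be the smallest open unbalanced cell, or $v=\mathcal X$ if there is none.
> 2. If $N_{\mathcal X}=R$, perform a *floor sweep*. Let $s$ be the smallest unrevealed score in $v$, or $\infty$ if there is none. Set $a_B\leftarrow\max\{a_B,\min\{s,b_B\}\}$ for all $B\subseteq v$.
>
>    Otherwise perform a *ceiling sweep*. Let $s$ be the largest unrevealed score in $v$, or $0$ if there is none. Set $b_B\leftarrow\min\{b_B,\max\{s,a_B\}\}$ for all $B\subseteq v$.
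> 3. If $s$ is the score of a point $i$, reveal that point. Call it *included* in a floor sweep and *excluded* in a ceiling sweep. Add $\mathbb I[V_i\le\alpha]$ to $R$. In every cell $B\ni X_i$, add one to $n_B$, add one to $N_B$ if $i$ is excluded, and then add $\mathbb I[V_i\le\alpha\pm\gamma_{n_B}]$ to $Q_B^\pm$.
>
> Let $\theta_B$ be the final common value of $a_B$ and $b_B$. Return $\widehat q(x)=\theta_B$ for the terminal cell $B\ni x$.

A mark below $\alpha$ acts as a permit to exclude one point, and $R$ counts the permits found so far. The quotas let a cell import or export about $\lambda(M_B)$ permits. All quotas use the same mark for a given point, which keeps the demands of nested cells compatible.

A cell without calibration points always shares its parent's interval. Thus only occupied cells need to be stored, and the running time is polynomial in $n$ and $T$.

**Proposition 2 (Balance).** *Almost surely, Algorithm 1 is well defined and ends with all points revealed. Included points satisfy $S_i\le\widehat q(X_i)$, and excluded points satisfy $S_i\ge\widehat q(X_i)$. At termination, $Q_B^--1\le N_B\le Q_B^++1$ for every cell. For $B\ne\mathcal X$,*

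$$
\theta_B>\theta_{B^\uparrow}\ \Rightarrow\ N_B\ge Q_B^+,\qquad
\theta_B<\theta_{B^\uparrow}\ \Rightarrow\ N_B\le Q_B^-. \tag{2}
$$

**Theorem 1 (Exact and cellwise validity).** *Let the hierarchy be fixed by the training data.*

*(a) For every $\kappa$, we have $\operatorname{Cov}(\mathcal X)\sim\mathrm{Beta}(n+1-r,r)$. In particular,*

$$
\mathbb P\{Y\in\widehat C(X)\}=\frac{\lceil(1-\alpha)(n+1)\rceil}{n+1}.
$$

*(b) Let $\delta\in(0,1)$ and $\kappa\ge5000\log(3n/\delta)$. With probability at least $1-\delta$, every cell with $p_A>0$ satisfies*

$$
|\operatorname{Cov}(A)-(1-\alpha)|\le C\,\varepsilon(np_A),
$$

*where $C$ is an absolute constant.*

Neither statement involves $\Omega$, the number of trees, or the number of cells.

## 4 Resolution Selection

### 4.1 Pointwise and Asymptotic Coverage

**Theorem 2 (Oracle inequality).** *Let $\delta\in(0,1)$ and $\kappa\ge5000\log(3n/\delta)$. The hierarchy may depend on the training data and the calibration covariates. Given these, with probability at least $1-\delta$, simultaneously for all $x\in\mathcal X$,*

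$$
|\operatorname{Cov}(x)-(1-\alpha)|\ \le\ \min_{A\in\mathcal T:\ x\in A}\big\{\Omega_A(x)+8\,\varepsilon(m_A(x))\big\}. \tag{3}
$$

For the prefix hierarchy, the minimum runs over all depths $0,\dots,T$. One may instead take the LoBoost cells as terminal cells. Their inner counts are full counts, so (3) recovers the form of (1), up to constants and a logarithm, and adds every coarser cell to the minimum.

The gain can be polynomial. Take uniform covariates on $[0,1]$ with the dyadic hierarchy, and a dyadic interval $I\ni x$ of length about $n^{-1/2}$. Compare two problems.

- If the scores are independent of $X$, then (3) is $O(\sqrt{\log n/n})$.
- If they have one law on $I$ and a different fixed law elsewhere, then (3) is $O(n^{-1/4}\sqrt{\log n})$.

A cell chosen from covariates is the same in both problems. If it lies in $I$, then (1) is at least of order $n^{-1/4}$ in the first problem. If it does not, then (1) stays bounded away from zero in the second.

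**Corollary 1 (Adaptive conditional coverage).** *Take $\kappa=\lceil5000\log(3n^2)\rceil$.*

*(a) Along a sequence of ensembles, suppose some cells $A_n\ni x$ satisfy $\Omega_{A_n}(x)\xrightarrow{p}0$ and $m_{A_n}(x)/\log n\xrightarrow{p}\infty$. Then $\operatorname{Cov}(x)\xrightarrow{p}1-\alpha$. These cells need not be known.*

*(b) Let $X$ have a density at least $p_0>0$ on $[0,1]^d$. Let $\mathcal T$ consist of the dyadic cubes of sides $1,\dots,2^{-T}$, with $2^{Td}\ge n$. Fix $\beta\in(0,1]$ and $K>0$. For large $n$, with probability at least $1-2/n$,*

$$
|\operatorname{Cov}(x)-(1-\alpha)|\le C(K,d,p_0)\,(\log n/n)^{\beta/(2\beta+d)}
$$

*at every $x$ such that $\|F_z-F_x\|_\infty\le K\|z-x\|^\beta$ for all $z$.*

This is the rate that Conrad et al. (2026) obtain with a bandwidth tuned to $\beta$. Algorithm 1 uses neither $\beta$ nor $K$, and adapts separately at each point.

### 4.2 Lower Bounds

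**Theorem 3 (Optimality).**

*(a) Suppose $\mathcal T$ contains $K\ge16$ disjoint cells and $\alpha n\ge K\log K$. For every cutoff rule, there is a law that puts mass $1/K$ on one covariate value $x_j$ in each of these cells and such that, with probability at least $1/2$,*

$$
\max_j|\operatorname{Cov}(x_j)-(1-\alpha)|\ge\frac18\sqrt{\frac{\alpha\log K}{n/K}} .
$$

*(b) Fix $\alpha$ and $C>0$. For all large $n$, there is an ensemble of stumps with the following property. Suppose that a cutoff rule, for every law and every $x$, satisfies*

$$
|\operatorname{Cov}(x)-(1-\alpha)|\le\min_{A\in\mathcal T:\ x\in A}\Big\{\Omega_A(x)+\frac{C\log n}{\sqrt{M_A}}\Big\} \tag{4}
$$

*with probability at least $1-1/n$. Then, under some law, its marginal coverage is at most $1-\alpha-\alpha n^{-1/3}/5$.*

In (a), the cells have zero heterogeneity and inner counts near $n/K$. Hence the square-root terms in Theorems 1(b) and 2 have the optimal order when $K$ and $1/\delta$ are powers of $n$. Part (b) shows that no marginally valid rule satisfies (3) with $M_A$ in place of $m_A(x)$.

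## 5 Discussion and Final Remarks

**Practical guidance.** This paper is theoretical and reports no experiments. The constants were chosen to keep the proofs short, and (1) is numerically smaller than (3) when the LoBoost cell is already well chosen. Theorem 1(a) holds for every $\kappa$, so smaller values can be used without losing marginal validity.

**Methodological considerations and future work.** Theorem 1 requires a hierarchy fixed by the training data, such as the full prefix hierarchy. Like LoBoost, the method cannot resolve heterogeneity inside a terminal cell. Theorem 3(b) concerns leading constant one. We have not determined whether a larger multiple of $\Omega_A(x)$ permits full counts together with Theorem 1.

**Final remarks.** A single calibration sample can both set the resolution at each point and calibrate the intervals, while retaining the coverage law of split conformal prediction.

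## References

- Areces, F., Cheng, C., Duchi, J., and Kuditipudi, R. (2024). Two fundamental limits for uncertainty quantification in predictive inference. *COLT*.
- Barber, R. F., Candès, E., Ramdas, A., and Tibshirani, R. (2021). The limits of distribution-free conditional predictive inference. *Information and Inference* 10.
- Bastani, O., Gupta, V., Jung, C., Noarov, G., Ramalingam, R., and Roth, A. (2022). Practical adversarial multivalid conformal prediction. *NeurIPS*.
- Conrad, A., Isaev, R., Belomestny, D., Moulines, E., and Samsonov, S. (2026). Beyond marginal validity: Finite-sample guarantees for localized conformal prediction. arXiv:2608.06206.
- Davies, P. L., and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* 29.
- Duchi, J. (2025). A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220.
- Fraser, D. A. S. (1951). Sequentially determined statistically equivalent blocks. *Ann. Math. Statist.* 22.
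- Freedman, D. (1975). On tail probabilities for martingales. *Ann. Probab.* 3.
- Ghoshal, D., and Chatterjee, S. (2026). An exact pointwise characterization for total variation denoising in quantile regression. arXiv:2605.01237.
- Gibbs, I., Cherian, J., and Candès, E. (2025). Conformal prediction with conditional guarantees. *JRSS B* 87.
- Kemperman, J. H. B. (1956). Generalized tolerance limits. *Ann. Math. Statist.* 27.
- Kim, J., O'Hagan, S., and Ročková, V. (2024). Adaptive uncertainty quantification for generative AI. arXiv:2408.08990.
- Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.
- Li, W., Qiao, N., Guo, X., and Sun, W. (2026). COINS: Any-stage-valid and utility-oriented sequential conformal prediction. arXiv:2609.07112.
- Min, Y., Peng, L., and Zou, C. (2026). A unified theory of conditional coverage in conformal prediction with applications. arXiv:2605.11602.
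- Moayedikia, A. (2026). Conformal prediction with nested modality masks. arXiv:2612.02928.
- Santos, V. S., Coscrato, V., Cabezas, L. M. C., Izbicki, R., and Ramos, T. R. (2026). LoBoost: Model-native local conformal prediction for gradient-boosted trees. arXiv:2602.22432.
- Tukey, J. W. (1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. *Ann. Math. Statist.* 18.
- Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.

## Appendix A. Proofs of Theoretical Results

The scores are almost surely distinct and positive. The function $\lambda$ is increasing and concave, and $\varepsilon$ is decreasing. The sequence $\gamma_j$ decreases and lies in $(0,\alpha]$. We also use

$$
\lambda'(m)\le\varepsilon(m)/2,\qquad
\lambda(m+m')-\lambda(m)\le\lambda(m'),\qquad
\sum_{j\le m}\gamma_j=\lambda(m)-\kappa .
$$

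### A.1 Deterministic Properties

**Proof of Proposition 1.** The first two claims follow from the definition. Suppose $m_A(X_i)\le j<M_A/2$. Then $X_i$ lies outside a subcell of $A$ with at least $M_A-j>M_A/2$ points. All such subcells are nested. Hence all such $X_i$ lie outside the smallest one, which leaves at most $j$ points. ∎

**Proof of Proposition 2.** The update formulas give three facts by induction.

- **(F1)** If $H\subseteq B$ and $H$ is open, then $[a_H,b_H]\subseteq[a_B,b_B]$.
- **(F2)** An unrevealed score lies strictly inside the interval of every cell containing its covariate.
- **(F3)** A sweep that reveals $i$ leaves all cells containing $X_i$ open, and moves an endpoint of its terminal cell to $S_i$. A sweep that reveals nothing closes $v$.

These imply termination and the inequalities for included and excluded points. They also show that the counters of a cell do not change during or after the sweep that closes it.

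*Step 1: unbalanced cells form a chain.* We claim that before each sweep the open unbalanced cells are nested, and that one of the following holds:

- $R=N_{\mathcal X}$, and each of these cells has $N_B=Q_B^++1$;
- $R=N_{\mathcal X}+1$, and each of these cells has $N_B=Q_B^--1$.

This holds initially and is preserved by sweeps that reveal nothing. If $i$ is revealed, then $X_i\in v$, so every open unbalanced cell contains $X_i$.

Consider a floor sweep. If $V_i>\alpha$, then $R$ and the lower quotas do not change, and the chain can only shrink. If $V_i\le\alpha$, then $R$ and the upper quotas of all cells containing $X_i$ increase by one. This balances the old chain. New imbalances are deficits of one, in cells containing $X_i$.

Consider a ceiling sweep. If $V_i\le\alpha$, then $R-N_{\mathcal X}$ and all differences $N_B-Q_B^+$ do not change, and the chain can only shrink. If $V_i>\alpha$, then $N_{\mathcal X}$ reaches $R$ and the old deficits disappear. New imbalances are excesses of one, in cells containing $X_i$.

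This proves the claim. It follows that $v$ is well defined and that $Q_B^--1\le N_B\le Q_B^++1$ at all times.

*Step 2: a raised floor keeps its cell at quota.* Fix $B\ne\mathcal X$. We claim that whenever $B$ is open and $a_B>a_{B^\uparrow}$,

$$
N_B\ge Q_B^++\mathbb I\big[\text{some open }H\subseteq B\text{ has }N_H>Q_H^+\big]. \tag{5}
$$

The premise is initially false. Suppose it holds after a sweep. We check (5) in each case, ignoring the trivial case in which $v$ is disjoint from $B$.

*Floor sweep with $v\supsetneq B$.* Since $B$ remains open, the two new floors are $\max\{a_B,s\}$ and $\max\{a_{B^\uparrow},s\}$. So before the sweep we had $a_B>a_{B^\uparrow}$ and $a_B>s$. By (F2), no point of $B$ is revealed, and (5) persists.

*Floor sweep with $v\subseteq B$.* Before the sweep, $N_B\ge Q_B^++1$. This follows from Step 1 if $v=B$, and from (5) otherwise. If $Q_B^+$ does not increase, we are done. If it does, then

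$$
V_i\le\alpha+\gamma_{n_B}\le\alpha+\gamma_{n_H}
$$

for every $H\subseteq B$ containing $X_i$. All excesses in open subcells of $B$ therefore disappear, and (5) holds.

*Ceiling sweep.* Floors do not change, and no open cell had an excess. The difference $N_B-Q_B^+$ cannot decrease. An excess can appear in $H\subseteq B$ only if $X_i\in H$ and $V_i>\alpha+\gamma_{n_H}\ge\alpha+\gamma_{n_B}$. In that event $N_B-Q_B^+$ also increases by one.

*Step 3: closing a cell.* Suppose $\theta_B>\theta_{B^\uparrow}$, and consider the sweep that closes $B$.

If it is a floor sweep with $v=B$, then $N_B=Q_B^++1$. It cannot be a floor sweep with $v\supsetneq B$, because that would raise the parent's floor to at least $b_B=\theta_B$. If it is a ceiling sweep, then $a_B=\theta_B>\theta_{B^\uparrow}\ge a_{B^\uparrow}$, and (5) applies.

This proves the first implication in (2). For the second, repeat Steps 2 and 3 with floors and ceilings exchanged. The difference $Q_B^--N_B$ replaces $N_B-Q_B^+$, and $\alpha-\gamma_{n_H}\le\alpha-\gamma_{n_B}$ replaces the comparison of thresholds. ∎

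### A.2 Concentration

Put $L=5\log(3n/\delta)$. Then $\kappa\ge1000L$ and $e^{-L}\le\delta/(243n^5)$.

Given the covariates, the variables $U_i=1-F_{X_i}(S_i)$ are independent and uniform. Using the final quotas, define

$$
G(A)=\#\{i:X_i\in A,\ U_i\le\alpha\},\qquad D_A^\pm=\pm\big(Q_A^\pm-G(A)\big).
$$

Order the calibration points by a depth-first traversal of $\mathcal T$, breaking ties by index. The points of each cell are then consecutive.

**Lemma 1.** *Given the covariates, the following hold outside an event of probability $42n^3e^{-L}$.*

**(E1)** *For all cells $H\subseteq A$ and both signs,*

$$
|Q_A^\pm-\alpha M_A|\le1.1\lambda(M_A),\qquad |D_A^\pm-\lambda(M_A)|\le0.1\lambda(M_A),
$$

$$
|D_A^\pm-D_H^\pm-\lambda(M_A)+\lambda(M_H)|\le0.1\lambda(M_A-M_H).
$$

**(E2)** *Let $\epsilon=8\varepsilon(m)$ for an integer $1\le m\le n$. Let $J\subseteq[0,1]$ be $(\alpha-\epsilon,\alpha]$ or $(\alpha,\alpha+\epsilon]$. Every set $I$ of consecutive points satisfies*

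$$
\#\{i\in I:U_i\in J\}\ge\epsilon|I|/2-L .
$$

**Proof.** We use the inequality of Freedman (1975). If a martingale starts at zero, has increments bounded by one in absolute value, and has total conditional variance at most $\sigma^2$, then its final absolute value exceeds $\sqrt{2\sigma^2L}+2L/3$ with probability at most $2e^{-L}$.

First let the marks be i.i.d., and condition on all the data. The next revealed index depends only on the marks already seen. Thus the marks are i.i.d. in order of revelation.

Put $M'=M_A-M_H$. A point of $A\setminus H$ changes $Q_A^\pm-Q_H^\pm$ by a Bernoulli variable with mean $\alpha\pm\gamma_{n_A}$. A point of $H$ changes it by $\mp1$ with probability $\gamma_{n_H}-\gamma_{n_A}$. The conditional means therefore sum to

$$
\alpha M'\pm\big(\lambda(M_A)-\lambda(M_H)\big).
$$

Evaluating the counters when each point is revealed, we also have

$$
\sum_{X_i\in H}(\gamma_{n_H}-\gamma_{n_A})
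=\lambda(M_H)-\lambda(M_A)+\sum_{X_i\in A\setminus H}\gamma_{n_A}\le\alpha M'.
$$

The total conditional variance is thus at most $3\alpha M'$. Freedman's inequality bounds the deviation by

$$
\sqrt{6\alpha M'L}+2L/3\le0.056\,\lambda(M').
$$

In the same way, $Q_A^\pm$ is within $0.056\lambda(M_A)$ of $\alpha M_A\pm\lambda(M_A)$.

These quantities depend on a cell only through the calibration indices it contains. There are at most $2n$ distinct index sets, and hence at most $4n^2$ sets and pairs. Since $r$ is a mode of $\mathrm{Bin}(n,\alpha)$, conditioning the marks multiplies probabilities by at most $n+1\le2n$. The total failure probability so far is at most $32n^3e^{-L}$.

The binomial count $G(A)-G(H)$ is within $\sqrt{2\alpha M'L}+2L/3\le0.033\lambda(M')$ of $\alpha M'$, and likewise for $G(A)$. These events fail with total probability at most $8n^2e^{-L}$. This proves (E1).

For (E2), a binomial variable $Z$ with mean $\bar z$ satisfies $\mathbb Ee^{-Z}\le e^{-\bar z/2}$. Hence $\mathbb P(Z<\bar z/2-L)\le e^{-L}$. There are at most $2n^3$ events to consider. ∎

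### A.3 Validity

**Proof of Theorem 1.** Let $\mu$ be the law of a covariate–score pair. The *unexplored region* $\mathcal U$ consists of the pairs $(x,s)$ with $a_B<s<b_B$, where $B$ is the terminal cell of $x$.

Group the sweeps into *steps*, each ending when a point is revealed or when the algorithm stops. All sweeps in a step have the same direction, which is determined by the past.

At the start of a step, let $v_1\subsetneq\dots\subsetneq v_J=\mathcal X$ list the open unbalanced cells and the root. Order $\mathcal U$ first by the least $j$ with $x\in v_j$. Then order by increasing score in a floor step and by decreasing score in a ceiling step. This ordering depends only on the past and has no ties of positive mass.

The step reveals the first unrevealed point in this order and removes the initial segment ending there. If no point remains, it removes all of $\mathcal U$. Up to null sets, the segments removed by floor steps form the covered region, and the others form its complement.

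*Part (a).* Condition on the marks. There are $n+1$ steps, and $N_{\mathcal X}$ of the first $n$ are ceiling steps. The last is a ceiling step exactly when $N_{\mathcal X}=R-1=r-1$. So there are always exactly $r$ ceiling steps.

Given the past, the unrevealed points are i.i.d. from $\mu(\cdot\mid\mathcal U)$. Indeed, each step discloses one point and tells us only that the others lie outside the removed segment.

Suppose $j$ floor steps and $k$ ceiling steps remain. We show by induction on $j+k$ that the fraction of $\mu(\mathcal U)$ eventually covered has conditional law $\mathrm{Beta}(j,k)$. This is clear when $j+k=1$.

Otherwise there are $j+k-1$ unrevealed points, so the next step removes a fraction $Z\sim\mathrm{Beta}(1,j+k-1)$. The covered fraction is

- $Z+(1-Z)Z'$ with $Z'\sim\mathrm{Beta}(j-1,k)$, for a floor step;
- $(1-Z)Z'$ with $Z'\sim\mathrm{Beta}(j,k-1)$, for a ceiling step.

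By the induction hypothesis, $Z'$ is independent of $Z$. Both expressions have law $\mathrm{Beta}(j,k)$, by stick-breaking for the uniform Dirichlet distribution. Taking $(j,k)=(n+1-r,r)$ proves (a).

*Part (b), Step 1: a martingale for a fixed set.* For a fixed $E\subseteq\mathcal X$, let $N(E)$ count the excluded points in $E$, and put

$$
\nu(E)=n\,\mu\{(x,s):x\in E,\ s>\widehat q(x)\}.
$$

Temporarily run the algorithm on a Poisson process of intensity $n\mu$ with i.i.d. marks. Given the past, the unrevealed points now form a Poisson process on $\mathcal U$.

In a ceiling step, parametrize the initial segments by their $n\mu$-mass $y\in[0,\bar y]$. Let $\phi(y)$ be the part of this mass lying over $E$. The first point occurs at an exponential position, provided that position is below $\bar y$. Given position $y$, it lies over $E$ with probability $\phi'(y)$.

For $u\in\mathbb R$ and $c=e^u-1$, the step therefore contributes to $\exp\{uN(E)-c\nu(E)\}$ a factor with conditional mean

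$$
\int_0^{\bar y}\big(1+c\phi'(y)\big)e^{-y-c\phi(y)}\,dy+e^{-\bar y-c\phi(\bar y)}=1 .
$$

Floor steps contribute the factor one. Fatou's lemma gives $\mathbb E\exp\{uN(E)-c\nu(E)\}\le1$.

Apply Markov's inequality with $u=\pm1/j$ for $j=1,\dots,n$, and use $e^u-1-u\le u^2$. Outside probability $2ne^{-L}$, we have $|N(E)-\nu(E)|\le jL+\nu(E)/j$ for all these $j$. Since $\nu(E)\le n$, optimizing gives

$$
|N(E)-\nu(E)|\le2\sqrt{L\nu(E)}+L. \tag{6}
$$

The original model is recovered by conditioning on having $n$ points and exactly $r$ marks at most $\alpha$. This event has probability at least $1/\{e\sqrt n(n+1)\}\ge1/(6n^{3/2})$. So in the original model, (6) fails with probability at most $12n^{5/2}e^{-L}$.

*Step 2: all cells.* In depth-first order, each cell $A$ is an interval of terminal cells. Let $p_A^-$ be the mass preceding it. Group the cells according to the pair

$$
\big(\lfloor np_A^-\rfloor,\ \lfloor n(p_A^-+p_A)\rfloor\big).
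$$

Within a group, the union and the intersection of the cells differ in mass by at most $2/n$. There are at most $2(n+1)^2\le8n^2$ such unions and intersections.

Apply (6) to each of these sets $E$, together with Bernstein's bound $|M_E-np_E|\le\sqrt{2Lnp_E}+L$. Including the event of Lemma 1, the total failure probability is at most

$$
(96+16+42)n^5e^{-L}<\delta .
$$

Sandwiching each cell between the intersection and the union of its group yields

$$
|N_A-\nu(A)|\le2\sqrt{L\nu(A)}+CL,\qquad |M_A-np_A|\le C\big(\sqrt{Lnp_A}+L\big).
$$

Proposition 2 and (E1) give $|N_A-\alpha M_A|\le1.1\lambda(M_A)+1$. Combining these three bounds,

$$
|\nu(A)-\alpha np_A|\le2\sqrt{L\nu(A)}+C\lambda(np_A).
$$

This implies $\nu(A)\le2\alpha np_A+C\lambda(np_A)$, and so the right side is at most $C\lambda(np_A)$, after enlarging $C$. Finally, divide by $np_A$ and use $\nu(A)=np_A\{1-\operatorname{Cov}(A)\}$. ∎

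### A.4 Guarantees for Resolution Selection

**Proof of Theorem 2.** Work on the event of Lemma 1, whose probability is at least $1-\delta$. Fix $x\in A$ with $m=m_A(x)\ge1$. Put $t=\widehat q(x)$ and $\epsilon=8\varepsilon(m)$. It suffices to prove

$$
\min_{X_i\in A}F_{X_i}(t)\le1-\alpha+\epsilon,\qquad
\max_{X_i\in A}F_{X_i}(t)\ge1-\alpha-\epsilon, \tag{7}
$$

because $|F_{X_i}(t)-F_x(t)|\le\Omega_A(x)$. Suppose the first inequality fails. In particular, $\epsilon<\alpha$.

*Step 1: a level set.* Let $B\subseteq A$ be the largest cell containing $x$ such that all cells between the terminal cell of $x$ and $B$, inclusive, have $\theta\ge t$. Let $H_1,\dots,H_h$ be the maximal subcells of $B$ with $\theta<t$, in decreasing order of their counts $M_1,\dots,M_h$.

None of these contains $x$. Each has a smaller value than its parent, so (2) gives $N_{H_j}\le Q_{H_j}^-$. This also forces $M_j\ge\kappa$.

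Put $W=B\setminus\bigcup_jH_j$ and $w=M_W$. We have $\widehat q\ge t$ on $W$. Every excluded point of $W$ therefore has $S_i\ge t$, and hence $U_i<\alpha-\epsilon$. The points of $W$ form at most $h+1$ consecutive sets, so (E2) gives

$$
N_B-\sum_jN_{H_j}\le G(W)-\frac{\epsilon w}2+(h+1)L .
$$

Since $G(H_j)-N_{H_j}\ge D^-_{H_j}$, we obtain

$$
\frac{\epsilon w}2\le G(B)-N_B-\sum_{j=1}^hD_{H_j}^-+(h+1)L. \tag{8}
$$

*Step 2: the level set reaches $A$.* If $B\ne A$, then $\theta_B>\theta_{B^\uparrow}$, and (2) gives $G(B)-N_B\le-D_B^+$. By (E1), every $D^\pm$ is at least $0.9\kappa>L$. The right side of (8) would then be negative, which is impossible.

Thus $B=A$, and Proposition 2 gives $G(A)-N_A\le D_A^-+1$. If $h=0$, then (8) yields $\epsilon M_A/2\le1.11\lambda(M_A)$. This contradicts $\epsilon\ge8\varepsilon(M_A)$.

*Step 3: the level set contains many points.* Let $h\ge1$ and put $M'=M_A-M_1$. Since $x\notin H_1$, we have $M'\ge m$. Apply (E1) to the pair $(A,H_1)$ and separately to $H_2,\dots,H_h$. Using $1\le L\le\kappa/1000$, inequality (8) becomes

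$$
\frac{\epsilon w}2\le\lambda(M_A)-\lambda(M_1)+0.11\lambda(M')-0.89\sum_{j\ge2}\lambda(M_j). \tag{9}
$$

Set $\rho=\varepsilon(\min\{M_1,M'\})$. Concavity gives

$$
\lambda(M_A)-\lambda(M_1)\le M'\lambda'(M_1)\le\rho M'/2,
$$

and $\lambda(M')\le\rho M'$. For $j\ge2$ we have $M_j\le\min\{M_1,M'\}$, so $\lambda(M_j)\ge\rho M_j$. These counts sum to $M'-w$. Therefore (9) implies

$$
0\le0.61M'-0.89(M'-w),
$$

and hence $w\ge0.3M'$.

The right side of (9) is also at most $1.11\lambda(M')$. It follows that

$$
\epsilon\le7.4\,\varepsilon(M')\le7.4\,\varepsilon(m),
$$

a contradiction. This proves the first inequality in (7).

*Step 4: the other direction.* Suppose the second inequality in (7) fails, so that $\alpha+\epsilon<1$. Define $B$ using $\theta\le t$ and the $H_j$ using $\theta>t$. Now $N_{H_j}\ge Q^+_{H_j}\ge\kappa$.

Every included point of $W$ has $S_i\le t$, and hence $U_i>\alpha+\epsilon$. All points of $W$ with $U_i\le\alpha+\epsilon$ are therefore excluded. By (E2),

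$$
\frac{\epsilon w}2\le N_B-G(B)-\sum_jD_{H_j}^++(h+1)L .
$$

Here $N_B-G(B)$ is at most $-D_B^-$ if $B\ne A$, and at most $D_A^++1$ if $B=A$. Steps 2 and 3 apply with the superscripts exchanged and give the same contradiction. ∎

**Proof of Corollary 1.** Part (a) is Theorem 2 with $\delta=1/n$.

For (b), choose $k$ so that $2^{-k}$ is within a factor of two of $(\log n/n)^{1/(2\beta+d)}$. For large $n$, there are at most $n$ cubes of side $2^{-k-1}$, and they belong to $\mathcal T$. By Chernoff's bound, with probability at least $1-1/n$, each contains at least $np_02^{-(k+1)d}/2$ points.

The cube $A\ni x$ of side $2^{-k}$ has at least two children, so $m_A(x)$ is at least the smallest count of a child. Also $\Omega_A(x)\le K(\sqrt d\,2^{-k})^\beta$. Substitute these bounds in (3). ∎

### A.5 Lower Bounds

**Proof of Theorem 3.** Any score law can be realized by taking $Y=g_T(X)+S$.

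*Part (a).* Put $\epsilon=\frac18\sqrt{\alpha K\log K/n}$, so that $\epsilon\le\alpha/8$. Let $X$ be uniform on $x_1,\dots,x_K$. Given $X$, let the score be a mixture of the uniform laws on $(0,1)$ and $(1,2)$. This is a perturbation of the kind used by Areces et al. (2024).

Under $P_0$, the second component has weight $\alpha+\epsilon$ everywhere. Under $P_j$, its weight at $x_j$ is changed to $\alpha-\epsilon$. Then

$$
\mathrm{KL}(P_j^n\,\|\,P_0^n)\le\frac nK\,\frac{4\epsilon^2}{(\alpha+\epsilon)(1-\alpha-\epsilon)}\le\frac{\log K}7 .
$$

If all coverage errors are below $\epsilon$ under $P_j$, then $x_j$ is the only one of the $K$ points whose cutoff is below one. This identifies $j$. By Fano's inequality, the average probability of identification is at most

$$
\frac{(\log K)/7+\log2}{\log K}<\frac12 .
$$

*Part (b), Step 1: the construction.* Let $\mathcal X=(0,1]$, and let stump $k$ split at $1-k/n^2$ for $1\le k<n^2$. The terminal cells are slices of length $n^{-2}$. Write $H(x)$ for the slice containing $x$. The interval $A(x)=(0,\lceil n^2x\rceil/n^2]$ is a prefix cell of $x$.

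For $t\in[0,1]$ and $\tau\in[0,\alpha/4]$, put

$$
\psi(t)=\min\{1,\,2t/\alpha,\,2(1-t)/\alpha\},\qquad F^\tau(t)=t-\tau\psi(t).
$$

These CDFs have densities at least $1/2$, and

$$
\|F^\tau-F^{\tau'}\|_\infty=|\tau-\tau'|,\qquad
\chi^2(F^\tau\,\|\,F^{\tau'})\le8(\tau-\tau')^2/\alpha .
$$

Under $P$, let $X$ be uniform and let the score parameter at $z$ be $\tau(z)=\alpha z/4$.

*Step 2: an indistinguishable law.* Put $w=n^{-1/3}$, fix $x>n^{-1/2}$, and let $\tau_*=\alpha(x-w)_+/4$. Define $P'$ by setting the parameter to zero on $H(x)$ and capping it at $\tau_*$ on the rest of $A(x)$. Then

$$
\chi^2(P\,\|\,P')\le\frac\alpha2\,(w^3+n^{-2})\le\frac1{2n}.
$$

By tensorization and Cauchy–Schwarz, every event $E$ satisfies $P^n(E)\le\sqrt{2P'^n(E)}$. This includes events that involve the rule's own randomization.

Under $P'$, we have $F_x=F^0$ and $\Omega_{A(x)}(x)\le\tau_*$. For large $n$, Chernoff's bound gives $M_{A(x)}\ge nx/2$ outside probability $1/n$. Hence (4) implies that, outside $P'$-probability $2/n$,

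$$
\widehat q(x)\le t_x:=1-\alpha+\tau_*+C\log n\,\sqrt{2/(nx)} .
$$

Here we used that $t_x\in[\alpha/2,1-\alpha/2]$ for large $n$, uniformly in $x>n^{-1/2}$.

*Step 3: marginal coverage.* Under $P$, the same inequality fails with probability at most $2/\sqrt n$. Since $F^{\tau(x)}(t_x)=t_x-\tau(x)$,

$$
\mathbb E_P\operatorname{Cov}(x)\le1-\alpha-\frac\alpha4\min\{x,w\}+C\log n\,\sqrt{\frac2{nx}}+\frac2{\sqrt n}.
$$

Integrate over $x$, bounding the coverage by one on $(0,n^{-1/2}]$. The marginal coverage under $P$ is at most

$$
1-\alpha-\frac\alpha4\,w(1-w)+O(n^{-1/2}\log n).
$$

For large $n$, this is at most $1-\alpha-\alpha n^{-1/3}/5$. ∎
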